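\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short proof of non-overshooting finite-time convergence for a quasi-continuous sliding mode control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof that the sliding mode control of Ruderman and Efimov steers a perturbed double integrator to the origin in finite time and without overshoot. As in their work, the matched disturbance is measurable and bounded by $D$, and the initial output is nonzero unless the whole state is zero. Two elementary differential inequalities yield existence and uniqueness of solutions, uniform stability, an explicit settling time bound, and the known bound on the control. The proof applies to every gain $\gamma>D$, whereas the original one needs $\gamma>D^{1.5}+D+1/2$. The condition $\gamma>D$ is also necessary.
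\end{abstract}

\section{Introduction}
\label{sec:1}

Sliding mode feedback can stabilize a double integrator in finite time despite a bounded matched disturbance. The quasi-continuous algorithms of Levant \cite{levant2005} do so with a control that is discontinuous only at the origin. When the output must not pass its set value, convergence is additionally required to be free of overshoot, see, e.g., \cite{polyakov2023}.

Ruderman and Efimov \cite{re2024} obtained these properties with a single gain $\gamma$, by combining a relay term with the nonlinear damping of \cite{ruderman2021}. Their main result \cite[Theorems 2 and 4]{re2024} is boundedness and finite-time convergence of the trajectories, for all disturbances bounded by $D$, provided that
\begin{equation}
\gamma>D^{1.5}+D+\tfrac12 .
\label{eq:old}
\end{equation}
Their proof has three stages. Solutions are first constructed by a change of time from an auxiliary system, which needs its own stability lemma. Asymptotic convergence then follows from a Lyapunov function with a tuned cross term and Young's inequality. Finally, the dynamics of two ratios of the states are studied to show that this function eventually meets the finite-time criterion of \cite{bhat2000}. We know of no other proof. The same Lyapunov function underlies the later studies of a regularized law \cite{re2025a} and of a modified law \cite{re2025b}. The latter paper also finds explicit unperturbed trajectories and suggests, without proof, that $\gamma>D$ suffices for the modified law.

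The present note replaces the three stages by two short computations in the original time. The first shows that a maximum of two simple expressions decreases at least at a constant rate, so that the output cannot stay away from zero for long. The second bounds the velocity in terms of the output, so that both vanish together. For the initial states admitted in \cite{re2024} and any $\gamma>D$, this proves the two theorems quoted above, along with the well-posedness and the control bound of \cite[Propositions 1 and 5]{re2024}. The only outside result used is the basic existence theorem for ordinary differential equations.

Several ingredients are borrowed. The square root of the output is a familiar coordinate for Lyapunov functions \cite{moreno2012,re2024}. Comparing trajectories with parabolas in the phase plane is standard for second-order sliding modes \cite{levant2007}, and maxima of linear forms are classical Lyapunov functions \cite{blanchini1999}. Our second computation is a rearrangement of the one by which the control is bounded in \cite[Proposition 5]{re2024}. There it comes after the convergence analysis, while here it replaces the auxiliary system. The new elements are this use of it and the function \eqref{eq:V} below.

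Section \ref{sec:2} recalls the control system and gives an explicit example. Section \ref{sec:3} contains the whole proof, and Section \ref{sec:4} summarizes.

\section{Nonlinear feedback control system}
\label{sec:2}

We recall the problem and the feedback of \cite{re2024}, fix the notion of solution, and look at one family of trajectories.

\subsection{Problem statement}

The plant is
\begin{equation}
\dot x_1=x_2,\qquad \dot x_2=u+d,\qquad t\ge0,
\label{eq:plant}
\end{equation}
with state $x=(x_1,x_2)^\top\in\mathbb{R}^2$, output $x_1$ and control $u$. The disturbance $d$ is measurable, and $\|d\|_\infty\le D$ for a given $D>0$. Initial states are taken from
\[
\mathbb{X}=\{x\in\mathbb{R}^2:x_1\ne0\}\cup\{0\}.
\]
The output must not change its sign, and there must be functions $\sigma,T$ of class $\mathcal{K}$ (continuous, strictly increasing, and zero at zero) such that, for all these $x(0)$ and $d$,
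\begin{equation}
\begin{aligned}
|x(t)|&\le\sigma(|x(0)|) &&\text{for } t\ge0,\\
x(t)&=0 &&\text{for } t\ge T(|x(0)|).
\end{aligned}
\label{eq:goal}
\end{equation}
Property \eqref{eq:goal} includes stability, boundedness and finite-time attraction, all uniform in $d$.

\subsection{Control law}

The feedback, with gain $\gamma>0$, is
\begin{equation}
u=-\gamma\sign(x_1)-\frac{|x_2|x_2}{|x_1|}\qquad\text{for }x_1\ne0.
\label{eq:ctrl}
\end{equation}
At $x=0$ only the relay term acts. As in \cite{re2024}, it is understood in the sense of Filippov, i.e., $u\in[-\gamma,\gamma]$. A solution is a locally absolutely continuous function with values in $\mathbb{R}^2$ that satisfies \eqref{eq:plant} with this feedback for almost all $t$. We abbreviate
\[
\alpha=\gamma-D,\qquad \beta=\gamma+D.
\]

\subsection{Example}
\label{sec:example}

Let $x(0)=(c,0)^\top$ with $c>0$, and let $d<\gamma$ be constant. Substitution shows that
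\[
x_1(t)=c\cos^2(\omega t),\qquad \omega=\sqrt{\frac{\gamma-d}{2c}},
\]
solves \eqref{eq:plant}, \eqref{eq:ctrl} until $t=\pi/(2\omega)$. This is the harmonic solution of \cite[Proposition 1]{re2025b} with $\gamma-d$ in place of $\gamma$. Along it, $\sqrt{x_1}$ reaches zero with a negative slope, and $x_2^2\le2(\gamma-d)x_1$. The two lemmas below are the counterparts of these observations for time-varying disturbances.

\section{Analysis}
\label{sec:3}

Assume that $\gamma>D$, so that $\alpha>0$. We first define solutions away from the axis $x_1=0$, then derive the two estimates, and finally follow the solutions into the origin.

\subsection{Local solutions}
\label{sec:local}

The closed loop is invariant under $(x,d)\mapsto(-x,-d)$. It is therefore enough to study the half-plane $H=\{x:x_1>0\}$, where
\begin{equation}
\dot x_1=x_2,\qquad \dot x_2=d-\gamma-\frac{|x_2|x_2}{x_1}
\label{eq:half}
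\end{equation}
and $-\beta\le d-\gamma\le-\alpha$. Relations involving $d$ or time derivatives are meant for almost all $t$.

The right-hand side of \eqref{eq:half} is a locally Lipschitz function of $x\in H$ plus a bounded measurable function of $t$. By the Carath\'eodory theory \cite[\S1]{filippov1988}, each $x(0)\in H$ determines a unique solution in $H$ on a maximal interval $[0,t_*)$. If $t_*<\infty$, this solution is not contained in any compact subset of $H$.

\subsection{Stability estimates}

For $x_1\ge0$ define the continuous function
\begin{equation}
V(x)=\max\{p,\;2p+x_2\},\qquad p=\sqrt{\alpha x_1}.
\label{eq:V}
\end{equation}
It is positive on $H$, and $V(0)=0$.

\begin{lem}
\label{lem:V}
Along any solution in $H$, one has $\dot V\le-\alpha/2$.
\end{lem}

\begin{proof}
With $w=x_2/p$, the equations \eqref{eq:half} give
\[
\dot p=\frac{\alpha}{2}\,w,\qquad \dot x_2\le-\alpha\bigl(1+|w|w\bigr).
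\]
If $w\le-1$, then $V=p$ and $\dot p\le-\alpha/2$. If $w\ge-1$, then $V=2p+x_2$ and $w(1-|w|)\le1/4$, so that
\[
2\dot p+\dot x_2\le\alpha\bigl(w(1-|w|)-1\bigr)\le-\tfrac34\alpha .
\]
This suffices, because a maximum of two locally absolutely continuous functions of $t$ is locally absolutely continuous, and almost everywhere has the derivative of an entry that attains it.
\end{proof}

\begin{lem}
\label{lem:h}
Let $K\ge2\beta$ and $h=x_2^2-Kx_1$. Along any solution in $H$, one has $h(t)\le\max\{h(0),0\}$.
\end{lem}

\begin{proof}
Since $|2(d-\gamma)-K|\le2K$,
\[
\dot h=\bigl(2(d-\gamma)-K\bigr)x_2-\frac{2|x_2|^3}{x_1}
\le-\frac{2|x_2|}{x_1}\,h .
\]
Thus $h$ does not increase while it is positive.
\end{proof}

\subsection{Finite-time convergence and control bound}

The estimates are stated in terms of
\[
R=2\sqrt{\alpha|x_1(0)|}+|x_2(0)|,\quad
M=\max\Bigl\{\frac{x_2^2(0)}{|x_1(0)|},\,2\beta\Bigr\},
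\]
with $M=2\beta$ if $x(0)=0$.

\begin{thm}
\label{thm:main}
Let $\gamma>D$, $x(0)\in\mathbb{X}$ and $\|d\|_\infty\le D$. Then \eqref{eq:plant}, \eqref{eq:ctrl} has a unique solution on $[0,\infty)$. There is a time
\begin{equation}
t_*\le 2R/\alpha
\label{eq:time}
\end{equation}
such that $x_1(t)x_1(0)>0$ for $0\le t<t_*$, and $x(t)=0$ for $t\ge t_*$. For all $t\ge0$,
\begin{gather}
|x_1(t)|\le R^2/\alpha,\qquad x_2^2(t)\le x_2^2(0)+2\beta|x_1(t)|,
\label{eq:state}\\
|u(t)|\le\gamma+M.
\label{eq:u}
\end{gather}
In particular, \eqref{eq:goal} holds.
\end{thm}

\begin{proof}
\emph{Reaching the origin.} Let $x(0)\in H$, and take the maximal solution in $H$, defined on $[0,t_*)$. By Lemma \ref{lem:V},
\[
0<\sqrt{\alpha x_1(t)}\le V(x(t))\le R-\alpha t/2 ,
\]
which gives \eqref{eq:time} and the first bound in \eqref{eq:state}. Lemma \ref{lem:h} with $K=2\beta$ gives the second. With $K=M$ we have $h(0)\le0$, so the same lemma gives
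\begin{equation}
x_2^2(t)\le Mx_1(t),
\label{eq:parabola}
\end{equation}
and hence \eqref{eq:u}.

Since $t_*$ is finite and $\dot x_1=x_2$ is bounded, $x_1$ has a limit at $t_*$. The limit is zero, as otherwise the solution would stay in a compact subset of $H$. By \eqref{eq:parabola}, $x_2$ tends to zero too. Setting $x=0$ and $u=-d\in[-\gamma,\gamma]$ from then on yields a Lipschitz solution on $[0,\infty)$ with all the stated bounds. The case $x_1(0)<0$ is symmetric, and for $x(0)=0$ we take $t_*=0$.

\emph{Uniqueness.} Up to $t_*$ the solution is unique by Section \ref{sec:local}, so it remains to show that no solution starting in $\mathbb{X}$ can leave the origin. Such a solution never reaches a point with $x_1=0$, $x_2\ne0$. Indeed, it would arrive there from $H$ or $-H$, and we have just seen that these sets are left only through the origin. Thus a departure from the origin would produce, up to symmetry, an interval $(t_0,t_1]$ spent in $H$ with $x(t_0)=0$. Lemma \ref{lem:V} and continuity would then give $0<V(x(t_1))\le V(x(t_0))=0$, a contradiction.

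\emph{Uniformity.} We have $R\le\rho(|x(0)|)$, where $\rho(s)=2\sqrt{\alpha s}+s$. Hence \eqref{eq:time} and \eqref{eq:state} imply \eqref{eq:goal} with $T=2\rho/\alpha$ and $\sigma=\rho^2/\alpha+\rho\sqrt{1+2\beta/\alpha}$.
\end{proof}

\begin{rem}
The gain condition cannot be weakened. If $0<\gamma\le D$, then $d\equiv\gamma$ is admissible, and every point $(c,0)^\top$ with $c>0$ is an equilibrium. By comparison, \eqref{eq:old} always requires $\gamma>2.5D$, since $D^{1.5}+1/2\ge1.5D$.
\end{rem}

\begin{rem}
For the example of Section \ref{sec:example} with $d\equiv D$, the settling time is $(\pi/\sqrt2)\sqrt{c/\alpha}$, while \eqref{eq:time} gives $4\sqrt{c/\alpha}$. For a start from rest, the bound \eqref{eq:time} is therefore within a factor of two of the worst case, for every $\gamma>D$.
\end{rem}

\section{Summary}
\label{sec:4}

The convergence theorem of Ruderman and Efimov was derived from two differential inequalities. The decay of the function \eqref{eq:V} bounds the output and the settling time, and prevents departure from the origin. The estimate for $x_2^2-Kx_1$ bounds the velocity and the control, and excludes overshoot. For initial states in $\mathbb{X}$ and measurable disturbances bounded by $D$, the control \eqref{eq:ctrl} thus achieves uniform finite-time stabilization without overshoot exactly when $\gamma>D$. Measurement noise and sampling were not considered.

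\begin{thebibliography}{11}

\bibitem{levant2005}
A. Levant, Quasi-continuous high-order sliding-mode controllers, IEEE Transactions on Automatic Control 50 (11) (2005) 1812--1816.

\bibitem{polyakov2023}
A. Polyakov, M. Krstic, Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback, IEEE Transactions on Automatic Control 68 (11) (2023) 6434--6449.

\bibitem{re2024}
M. Ruderman, D. Efimov, Non-overshooting continuous in convergence sliding mode control of second-order systems, arXiv:2406.14000 (2024). Statement numbers refer to this version. Journal version: Non-overshooting quasi-continuous sliding mode control for second-order systems, European Journal of Control 85 (2025) 101355.

\bibitem{ruderman2021}
M. Ruderman, Optimal nonlinear damping control of second-order systems, Journal of the Franklin Institute 358 (8) (2021) 4292--4302.

\bibitem{bhat2000}
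S. P. Bhat, D. S. Bernstein, Finite-time stability of continuous autonomous systems, SIAM Journal on Control and Optimization 38 (3) (2000) 751--766.

\bibitem{re2025a}
M. Ruderman, D. Efimov, Regularization of non-overshooting quasi-continuous sliding mode control for chattering suppression at equilibrium, arXiv:2506.05283 (2025).

\bibitem{re2025b}
M. Ruderman, D. Efimov, Modified global finite-time quasi-continuous second-order robust feedback control, arXiv:2512.05727 (2025).

\bibitem{moreno2012}
J. A. Moreno, M. Osorio, Strict Lyapunov functions for the super-twisting algorithm, IEEE Transactions on Automatic Control 57 (4) (2012) 1035--1040.

\bibitem{levant2007}
A. Levant, Principles of 2-sliding mode design, Automatica 43 (4) (2007) 576--586.

\bibitem{blanchini1999}
F. Blanchini, Set invariance in control, Automatica 35 (11) (1999) 1747--1767.

\bibitem{filippov1988}
A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.

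\end{thebibliography}

\end{document}
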